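# An infinite-order phase transition in the convergence threshold of the center-γ majorant for Newton's method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros and Khattri majorize Newton's method by a scalar sequence depending on the first step $\beta$, Wang's constant $\gamma$ and a center constant $\gamma_0\le\gamma$. We show that this sequence stays in its domain exactly when $\beta\gamma\le\alpha(\gamma_0/\gamma)$, for a function $\alpha$ with $\alpha(1)=3-2\sqrt2$. The function $\alpha$ is infinitely differentiable on $(0,1]$. It is analytic except at $1-1/\sqrt2$, where its Taylor series diverges. As $\gamma_0/\gamma$ decreases through this value, the convergence rate at the threshold changes from geometric to $n^{-1/3}$ and then to $n^{-1/2}$. Under the γ-condition and the center condition, the bound is sufficient for convergence of Newton's method. It is optimal over Banach spaces when the center condition is imposed only along the iteration, which is all that the majorant argument uses.

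**Mathematics Subject Classification (2020):** 65J15, 47J25, 37F80.

**Keywords:** Newton's method, semi-local convergence, Smale's α-theory, majorizing sequence, parabolic implosion.

## 1. Introduction

Throughout, $\mathbf X$ and $\mathbf Y$ are Banach spaces, $U(x,r)$ is an open ball in $\mathbf X$, and $F$ is a Fréchet-differentiable map from a ball centered at $x_0$ into $\mathbf Y$. We study Newton's method
$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)$$
for the equation $F(x)=0$. We assume that $F'(x_0)$ is invertible and that $\|F'(x_0)^{-1}F(x_0)\|\le\beta$, where $\beta>0$.

Smale [13] obtained convergence from data at $x_0$ for analytic operators. Wang [15] extended his theory to operators satisfying the γ-condition, whose Lipschitz form is
$$\|F'(x_0)^{-1}(F'(x)-F'(x'))\|\le\frac{2\gamma\,\|x-x'\|}{(1-\gamma r)^3},\qquad x,x'\in\overline U(x_0,r).\tag{1.1}$$

**Theorem 1.1.** [15] *Let $F$ be twice continuously differentiable and satisfy (1.1) for $r\le(1-1/\sqrt2)/\gamma$. If $\beta\gamma\le3-2\sqrt2$, then Newton's method converges to a zero of $F$.*

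Argyros and Khattri [4] (see also [1, 3]) add the center condition
$$\|F'(x_0)^{-1}(F'(x)-F'(x_0))h\|\le\Big(\frac1{(1-\gamma_0\|x-x_0\|)^2}-1\Big)\|h\|,\tag{1.2}$$
where $0<\gamma_0\le\gamma$. Put
$$a=\beta\gamma,\quad\theta=\frac{\gamma_0}\gamma,\quad\theta_c=1-\frac1{\sqrt2},\quad p(s)=2-\frac1{(1-\theta s)^2},\quad\sigma=\min\Big\{1,\frac{\theta_c}\theta\Big\}.$$
In units of $1/\gamma$, their majorizing sequence [4, (2.10), (2.19)] is given by $s_0=0$, $s_{n+1}=s_n+d_n$ and
$$d_0=a,\quad d_1=\frac{\theta a^2}{(1-\theta a)p(a)},\quad d_{n+1}=\frac{d_n^2}{p(s_{n+1})(1-s_{n+1})(1-s_n)^2}\quad(n\ge1).\tag{1.3}$$
We stop the recursion if $s_n\ge\sigma$, and call $a$ *admissible* if this never happens. Algebraic sufficient conditions for admissibility are given in [4]. The Lipschitz analogue is treated in [2].

Unlike that analogue, (1.3) has two competing singularities. One is the pole $s=1$ of the γ-condition. The other is the point $s=\theta_c/\theta$, where (1.2) ceases to guarantee invertibility. They collide at $\theta=\theta_c$. We ask what this collision does to the exact convergence threshold. One might expect a corner, as in the graph of $\sigma$. In fact there is a singularity, but no derivative detects it.

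**Theorem 1.2.** *For each $\theta\in(0,1]$ the admissible values form an interval $(0,\alpha(\theta)]$. We have $\alpha(1)=3-2\sqrt2<\alpha(\theta)$ for $\theta<1$. Moreover:*

*(a) $\alpha$ is $C^\infty$ on $(0,1]$ and real-analytic at every $\theta\ne\theta_c$.*

*(b) The Taylor series of $\alpha$ at $\theta_c$ has radius of convergence zero.*

*(c) Let $a=\alpha(\theta)$ and $c_0=4(\sqrt2-1)$. As $n\to\infty$,*
$$\begin{aligned}
\frac{\sigma-s_{n+1}}{\sigma-s_n}&\to\frac2{1+\sqrt{1+16\sqrt2\,\theta(1-\sigma)^3}}<1&&\text{if }\theta>\theta_c,\\
\sigma-s_n&\sim(3c_0n)^{-1/3}&&\text{if }\theta=\theta_c,\\
\sigma-s_n&\sim(2p(1)n)^{-1/2}&&\text{if }\theta<\theta_c.
\end{aligned}$$

The criterion $\beta\gamma\le\alpha(\theta)$ contains every criterion obtained by proving admissibility in (1.3). We also realize (1.3) by Newton iterates of an analytic operator on $\ell^1$. This makes $\alpha$ the true threshold when (1.2) is required only along the iteration (Theorem 2.5). Under (1.2) on the whole ball, we claim only sufficiency.

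The main work is part (b). It uses parabolic implosion, which is due to Douady and Lavaurs [8] and was extended to two variables by Bedford, Smillie and Ueda [6]. Non-analytic invariant curves of a fixed dynamical system are well known; see [6, §1] and [11]. For parameter dependence of parabolic invariant manifolds, see [5]. Here divergence must be proved in the parameter, from information about a single orbit. We show that convergence would produce a map of degree at most two with three parabolic basins. Fatou's argument on critical points [9, §10] excludes this.

Section 2 constructs the threshold and applies it to Newton's method. Section 3 proves (a) and (b). Section 4 gives a numerical example.

## 2. Semi-local convergence of Newton's method

We begin with auxiliary results on (1.3). For $0\le s\le\sigma$ define
$$Q(s)=(1-s)^2p(s),\qquad\mu(s)=-(1-s)Q'(s),\qquad\lambda(s)=\frac2{1+\sqrt{1+4\mu(s)}},$$
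and put $\lambda_*=\lambda(\sigma)$. Then $1-\mu\lambda^2=\lambda$ and $\mu(\sigma)=4\sqrt2\,\theta(1-\sigma)^3$.

**Lemma 2.1.** *On $[0,\sigma]$, $Q$ is convex and decreasing, $\mu\ge0$, and $\lambda$ is nondecreasing.*

*Proof.* Write $Q=2(1-s)^2-q^2$ with $q=(1-s)/(1-\theta s)$. Then $q\ge0$ and $q''\le0$. Since $\theta s\le\min\{\theta,\theta_c\}$,
$$|q'|=\frac{1-\theta}{(1-\theta s)^2}\le\sqrt2.$$
Hence $Q''\ge4-2q'^2\ge0$. The other claims follow because $Q>0$ on $[0,\sigma)$ and $Q(\sigma)=0$. □

For $n\ge1$ put $y_n=d_n/((1-s_n)Q(s_n))$. Then $(s_n,y_n)$ is an orbit of the rational map
$$T(s,y)=(s',y'),\qquad s'=s+y(1-s)Q(s),\qquad y'=\Big(\frac{yQ(s)}{Q(s')}\Big)^2.\tag{2.1}$$

**Lemma 2.2.** *(a) If $s_N<\sigma$ and $y_N\le\lambda(s_N)^2$ for some $N\ge1$, then $a$ is admissible.*

*(b) If $a$ is admissible, then $y_n\le\lambda_*^2$ for all $n\ge1$.*

*Proof.* (a) Let $s<\sigma$ and $y\le\lambda(s)^2$. Convexity gives $Q(s)\le-Q'(s)(\sigma-s)$, so
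$$s'-s\le y\mu(s)(\sigma-s)<\sigma-s.$$
It also gives $Q(s')/Q(s)\ge1-y\mu(s)\ge\lambda(s)$. Thus $y'\le y\le\lambda(s')^2$, and induction applies.

(b) Convexity gives $0<Q(s_{n+1})/Q(s_n)\le1-y_n\mu(\sigma)$. If $y_n>\lambda_*^2$, then $y_{n+1}/\lambda_*^2\ge(y_n/\lambda_*^2)^2$, and so $y_k\to\infty$. Since $d_{k+1}/d_k\ge y_k$, this contradicts the boundedness of $\{s_k\}$. □

**Proposition 2.3.** *The admissible set is an interval $(0,\alpha(\theta)]$, the function $\alpha$ is continuous, and $\alpha(1)=3-2\sqrt2<\alpha(\theta)$ for $\theta<1$. For admissible $a$, the limit $s^\star=\lim s_n$ satisfies*
$$s^\star-s_n\le\sigma\,(a/\alpha(\theta))^{2^n}.\tag{2.2}$$
*For $a=\alpha(\theta)$,*
$$s_n\uparrow\sigma,\qquad\lambda(s_n)^2\le y_n\le\lambda_*^2,\tag{2.3}$$
*and Theorem 1.2(c) holds.*

*Proof.* By induction, $d_n/a^{2^n}$ is nondecreasing in $a$ wherever it is defined. Small values of $a$ pass the test of Lemma 2.2(a) with $N=1$. So the admissible set is an interval with a right endpoint $\alpha\in(0,\sigma]$.

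Suppose that $\alpha$ is not admissible, and let $n$ be the first index with $s_n(\alpha)\ge\sigma$. As $a\uparrow\alpha$ we get $s_n(a)\uparrow\sigma$ and $y_n(a)\to\infty$, contrary to Lemma 2.2(b). Thus $\alpha$ is admissible. Summing $d_k(a)\le(a/\alpha)^{2^k}d_k(\alpha)$ over $k\ge n$ gives (2.2).

Let $a=\alpha$. If $y_n<\lambda(s_n)^2$, slightly larger values of $a$ would be admissible. This proves the inequalities in (2.3). Since $d_n=y_n(1-s_n)Q(s_n)\to0$, it follows that $s_n\to\sigma$ and $y_n\to\lambda_*^2$.

Put $u_n=\sigma-s_n$. If $\theta>\theta_c$, then $u_{n+1}/u_n\to1-\lambda_*^2\mu(\sigma)=\lambda_*$. If $\theta=\theta_c$, then $u_n-u_{n+1}\sim c_0u_n^4$, so $u_{n+1}^{-3}-u_n^{-3}\to3c_0$. If $\theta<\theta_c$, then $u_n-u_{n+1}\sim p(1)u_n^3$, so $u_{n+1}^{-2}-u_n^{-2}\to2p(1)$. This proves (c).

For fixed $\beta$, decreasing $\gamma_0$ or $\gamma$ does not increase $s_n/\gamma$ and does not decrease $\sigma/\gamma$. Hence $\alpha(\theta)$ is nonincreasing and $\theta\alpha(\theta)$ is nondecreasing, which gives continuity.

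Finally, take $a=3-2\sqrt2$. For $\theta=1$, (1.3) is Newton's method for $a-s+s^2/(1-s)$, and it increases to the double root $\theta_c=\sigma$. By (2.2) with $n=0$, we get $\alpha(1)=a$. For $\theta<1$ we have $s_n\le\theta_c<\sigma$, so $a<\alpha(\theta)$ by (2.3). □

We next isolate the part of (1.2) that enters the majorant argument. Let $U=U(x_0,\sigma/\gamma)$.

**Definition 2.4.** The center condition holds *along the iteration* if:

- (1.2) holds for $x\in[x_0,x_1]\cap U$ and $h=x_1-x_0$;
- whenever $x_1,\dots,x_n\in U$, the operator $F'(x_n)$ is invertible and (1.2) holds for $x=x_n$ and $h=x_{n+1}-x_n$.

By the Banach lemma, this is so whenever (1.2) holds for all $x\in U$ and all $h$.

**Theorem 2.5.** *Consider operators that satisfy (1.1) for $r<\sigma/\gamma$ and the center condition along the iteration.*

*(a) If $\beta\gamma\le\alpha(\theta)$, then Newton's method is well defined, stays in $U$ and converges to a point $x^\star$, with*
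$$\|x_n-x^\star\|\le\frac{s^\star-s_n}\gamma\le\frac\sigma\gamma\Big(\frac{\beta\gamma}{\alpha(\theta)}\Big)^{2^n}.$$
*The limit is a zero of $F$ if $\beta\gamma<\alpha(\theta)$, or if $F$ is continuous on $\overline U$.*

*(b) For all $\beta>0$ and $0<\gamma_0\le\gamma$ there is such an operator on $\ell^1$, analytic on $U(0,1/\gamma)$, whose iterates are*
$$x_n=\gamma^{-1}(d_0,\dots,d_{n-1},0,0,\dots)$$
*until (1.3) stops. Thus the first bound in (a) is attained for every $n$, and an iterate leaves $U$ if $\beta\gamma>\alpha(\theta)$.*

*Proof.* Normalize so that $x_0=0$, $F'(0)=I$ and $\gamma=1$.

(a) We follow the induction in [4, Theorem 2.9]. We claim that $\|F(x_n)\|\le p(s_n)d_n$ and $\|x_{n+1}-x_n\|\le d_n$. Both bounds hold for $n=0$.

For $n=1$, the residual bound follows by integrating (1.2) along $[x_0,x_1]$. For $n\ge2$, integration of (1.1) gives (see [16] and [4, (2.32)])
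$$\|F(x_n)\|\le\int_0^{d_{n-1}}\frac{2(d_{n-1}-r)}{(1-s_{n-1}-r)^3}\,dr=\frac{d_{n-1}^2}{(1-s_n)(1-s_{n-1})^2}=p(s_n)d_n.$$
With $h=x_{n+1}-x_n$, condition (1.2) gives $\|F(x_n)\|=\|F'(x_n)h\|\ge p(s_n)\|h\|$. This closes the induction, and Proposition 2.3 gives the conclusions.

(b) For $\xi=(\xi_0,\xi_1,\dots)$ let $S_n=\sum_{j<n}\xi_j$. Define
$$F_0=\xi_0-a,\qquad F_1=p(S_1)\xi_1-\frac{\theta\xi_0^2}{1-\theta\xi_0},$$
$$F_n=p(S_n)\xi_n-\frac{\xi_{n-1}^2}{(1-S_n)(1-S_{n-1})^2}\qquad(n\ge2).$$
Write $F(\xi)=\xi-ae_0-G(\xi)$. The Taylor coefficients of the components $G_n$ are nonnegative and nondecreasing in $\theta$.

For $\theta=1$, the sum $\sum_nG_n$ telescopes to $S^2/(1-S)$, where $S=\sum_j\xi_j$. The norm of a multilinear map on $\ell^1$ is the supremum of its norms on tuples of basis vectors. Therefore $F$ is analytic on the unit ball and $\|F^{(k)}(0)\|\le k!$ for $k\ge2$. This implies (1.1).

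At $x=(d_0,\dots,d_{n-1},0,\dots)$ with $s_n<\sigma$, direct substitution gives
$$F(x)=-p(s_n)d_ne_n,\qquad F'(x)e_k=p(s_n)e_k\quad(k\ge n).$$
The leading $n\times n$ block of $F'(x)$ is triangular with positive diagonal. So $F'(x)$ is invertible, the Newton step is $d_ne_n$, and (1.2) holds with equality in that direction. Equality also holds on the first segment, because $(F'(se_0)-I)e_0=(p(s)-1)e_1$. □

**Remark 2.6.** The operator in (b) was suggested by the known fact that Newton's iteration enumerates trees by Strahler order [7, 10]. We assign one coordinate to each order.

## 3. Regularity of the threshold

We use the following standard form of the center-stable manifold construction. Let
$$T_\eta(u,v)=(\lambda_0u+f_1,\ \nu v+f_2),\qquad0<\lambda_0\le1,\quad\nu\ge2.$$
Here $f_1,f_2$ are holomorphic in $(u,v,\eta)$, have real coefficients, and have no constant or linear terms.

For small $\delta$, multiply $f_1,f_2$ by a smooth cutoff that depends only on $|u|,|v|,|\eta|$ and equals $1$ when these are at most $\delta$. We can arrange that the resulting functions on $\mathbb C^3$ are bounded by $\delta/100$ and have Lipschitz constant at most $1/100$ in the maximum norm. Put
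$$B=\{|u|<\delta,\ |v|<\delta\},\qquad\rho=2/3.$$

**Lemma 3.1.** *Let $Y_0=0$, and let $Y_{m+1}(u,\eta)$ be the unique $v$ such that $T_\eta(u,v)$ lies on the graph of $Y_m(\cdot,\eta)$.*

*(i) The $Y_m$ are $1$-Lipschitz and bounded by $\delta/100$. They converge to a function $Y$ with invariant graph, and $|Y-Y_m|\le\delta\rho^m$.*

*(ii) The function $E=v-Y(u,\eta)$ satisfies $\frac32|E|\le|E\circ T_\eta|\le(\nu+1)|E|$. In particular, an orbit that stays in $B$ lies on the graph of $Y$.*

*(iii) If $|\eta|<\delta$ and the orbit of $(u,Y_m(u,\eta))$ satisfies $|u_k|<\delta$ for $k<m$, then $Y_m$ is holomorphic near $(u,\eta)$.*

*(iv) Given $k$, the function $Y$ is $C^k$ if $\delta$ is small enough.*

*Proof.* The equation $v=(Y_m(\lambda_0u+f_1,\eta)-f_2)/\nu$ is a contraction in $v$. The resulting graph transform preserves the bounds in (i) and contracts the uniform norm by a factor less than $\rho$. Invariance gives $|E\circ T_\eta-\nu E|\le|E|/50$, which proves (ii). Part (iii) follows by induction from the implicit function theorem. Part (iv) is the $C^k$ center-stable manifold theorem [12, Chapter 5, Appendix III], with $\eta$ regarded as a variable of multiplier $1$. □

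*Proof of Theorem 1.2(a).* In terms of a divided difference,
$$Q(s')/Q(s)=1+y(1-s)Q[s,s'].\tag{3.1}$$
Hence $T$ is holomorphic near its fixed point $(\sigma,\lambda_*^2)$, where its multipliers are $\lambda_*$ and $2/\lambda_*$. Fix $\theta_0\in(0,1]$. The following coordinates bring $T$ into the form above.

*Case $\theta_0>\theta_c$.* Take $\eta=\theta-\theta_0$, $u=\sigma-s$ and $v=y-\lambda_*^2-bu$, where the constant $b$ diagonalizes the linear part. Then $|u'|\le|u|$ on $B$. By (iii), $Y$ is holomorphic for $|u|,|\eta|<\delta$.

*Case $\theta_0<\theta_c$.* Take $\eta=\theta-\theta_0$, $u=1-s$ and $v=\log y$. On $B$ we have $u'^{-2}-u^{-2}=2p(1)+O(\delta)$. The region $\operatorname{Re}u^{-2}>\delta^{-2}$ is therefore preserved, and $Y$ is holomorphic there. This region contains $0<u<\delta$.

*Case $\theta_0=\theta_c$.* Take $\eta=1-\theta_c/\theta$ and $u=1-s$, and put $r=|u|+|\eta|$. Then $Q=u^2(u-\eta)(c_0+O(r))$. By (3.1),
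$$\log y'=2\log y+2yuQ_u+O(r^6).$$
With $v=\log y+2uQ_u$, the map becomes
$$u'=u-V(u,\eta)e^v,\qquad v'=2v+O(r^3|v|+r^6).\tag{3.2}$$
Here $V=c(u,\eta)u^3(u-\eta)$, with $c$ holomorphic and $c(0,0)=c_0$.

In each case, fix a large $N$. By (2.3) and the continuity of $\alpha$, for $\theta$ near $\theta_0$ the orbit with $a=\alpha(\theta)$ stays in $B$ from index $N$ on. By (ii), $a=\alpha(\theta)$ solves
$$v_N(a,\theta)=Y(u_N(a,\theta),\eta).\tag{3.3}$$

Let $\Lambda_k=\partial_a\log d_k$ at $(\alpha(\theta_0),\theta_0)$. By (1.3), $\Lambda_{k+1}\ge2\Lambda_k>0$ and $\partial_a\log y_N\ge\Lambda_N$. Thus
$$0\le\frac{\partial_as_N}{\partial_a\log y_N}\le\sum_{k<N}2^{k-N}d_k\longrightarrow0.$$
For large $N$ this gives $|\partial_av_N|>2|\partial_au_N|$. Since $Y$ is $1$-Lipschitz, the implicit function theorem applies to (3.3). It gives analyticity in the first two cases. In the third case, (iv) shows that $\alpha$ is $C^k$ near $\theta_c$ for every $k$. □

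We now prepare the proof of (b). **Assume, for a contradiction, that the Taylor series of $\alpha$ at $\theta_c$ has a positive radius of convergence.** Write its sum as a holomorphic function $A(\eta)$.

Use the coordinates (3.2), with a small $\delta$ and a large $N$ fixed. Let $P_0(\eta)=(u_0(\eta),v_0(\eta))$ be the point $(s_N,y_N)$ obtained from $a=A(\eta)$, and put $P_n=T_\eta^nP_0$. The map $P_0$ is holomorphic near $0$, with $0<u_0(0)<\delta/2$ and $|v_0(0)|<\delta/2$. Constants below may depend on $\delta$, $N$ and $A$.

Put $w=1/(3c_0u^3)$ and $K=100$. For small $\delta$, (3.2) gives
$$|w'-w-1|\le\tfrac1{20}\qquad\text{on }B\cap\{|u|\ge K|\eta|,\ u\ne0\}.\tag{3.4}$$

As in parabolic implosion, we measure time by an approximate Fatou coordinate. Define holomorphic functions $h$ and $H$ by
$$\Omega:=-\frac{1-V_u/2}{V}\,du=-\frac{h(\eta)+(u-\eta)H(u,\eta)}{u^3(u-\eta)}\,du.$$
Then $h(0)=1/c_0$. Put
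$$t=\frac{2\pi i\,h(\eta)}{\eta^3},\qquad L(z)=-\log(1-z)-z-\frac{z^2}2.$$
Since $L'(z)=z^2/(1-z)$, we have
$$\Omega=\frac t{2\pi i}\,dL(\eta/u)-\frac{H}{u^3}\,du.\tag{3.5}$$

A *chain* is a sequence $(u_k,v_k)_{0\le k\le n}$ that has $u_0=u_0(\eta)$, lies in $B$ for $k<n$, and follows $T_\eta$, except that the $v$-coordinate may be reset at one index.

**Lemma 3.2.** *For small $\eta\ne0$, every chain satisfies*
$$\frac t{2\pi i}L(\eta/u_n)=n+O\big(|u_n|^{-2}+n|\eta|^3\big),\tag{3.6}$$
*where $L$ is continued from its principal branch along the polygon $u_0,\dots,u_n$. Moreover, there is an integer $M$ such that $|u_n|<\delta$ whenever $|\operatorname{Im}t|>M$ or $n<|t|-M$.*

*Proof.* Put $r_k=|u_k|+|\eta|$. A step multiplies both $u$ and $u-\eta$ by $1+O(r_k^3)$, so the polygon avoids $0$ and $\eta$. For $0\le\zeta\le1$,
$$V(u_k-\zeta Ve^{v_k})=V\cdot\big(1-\zeta e^{v_k}V_u+O(r_k^6)\big),$$
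where $V$ and $V_u$ are evaluated at $u_k$. Along the same segment, $V_u$ varies by $O(r_k^6)$. Hence
$$\int_{u_k}^{u_{k+1}}\Omega=1+O(|v_k|+r_k^6).\tag{3.7}$$
Except at the reset, $|v_{k+1}|\ge\frac32|v_k|-Cr_k^6$. Summation gives
$$\sum_{k<n}|v_k|\le C\Big(1+\sum_{k<n}r_k^6\Big).$$

Consider the maximal blocks of consecutive indices $k<n$ with $|u_k|\ge K|\eta|$. Call a block *long* if it reaches $|u_k|\ge2K|\eta|$. A long block that does not contain the index $0$ has length at least a constant times $|\eta|^{-3}$, since steps below the level $2K|\eta|$ have size $O(|\eta|^4)$. So there are $O(1+n|\eta|^3)$ long blocks.

By (3.4), $\operatorname{Re}w$ increases by at least $19/20$ at each step of a block. A long block therefore contributes $O(\sum|w_k|^{-2})=O(1)$ to $\sum r_k^6$, and $O(1)$ to the change of $\arg u$. Every other index contributes $O(|\eta|^3)$ to each. Both totals are thus $O(1+n|\eta|^3)$.

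The form $Hu^{-3}du$ has a primitive equal to a bounded multiple of $\log u$ plus a single-valued term $O(|u|^{-2})$. Also $tL(\eta/u_0)=O(1)$. Summing (3.7) and using (3.5) proves (3.6).

Now suppose $|u_n|\ge\delta$. Since $\operatorname{Re}w_0>1/(3c_0\delta^3)$, (3.4) shows that the chain must first have entered $|u|<K|\eta|$. This forces $n|\eta|^3$ to be bounded below.

We have $L(\eta/u_n)=2\pi ij+O(|\eta|^3)$ for an integer $j$, so (3.6) becomes $jt=n(1+O(|\eta|^3))$. It follows that $j\ne0$ and $t=n/j+O(1)$. Therefore $|\operatorname{Im}t|\le M$ and $|t|\le n+M$ for a suitable $M$. □

In the local coordinate $\eta h(\eta)^{-1/3}$, the set $\{|t|>M\}\cup\{0\}$ is a disc. We enlarge $M$ so that all the preceding statements hold on it and $P_0\in B$ there. The subset $|\operatorname{Im}t|>M$ has six components, each mapped conformally by $t$ onto a half-plane.

**Lemma 3.3.** *If $|\operatorname{Im}t|>M$, the whole orbit $P_n(\eta)$ lies in $B$ and on the graph of $Y$.*

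*Proof.* Put
$$e(\eta)=v_0-Y(u_0,\eta),\qquad e_m(\eta)=v_0-Y_m(u_0,\eta).$$
Then $|e_m|\le2\delta$ and $|e-e_m|\le\delta\rho^m$. By Lemmas 3.1(iii) and 3.2, $e$ is holomorphic on the six half-planes. By the same lemmas, $e_m$ is holomorphic on a disc $|\eta|\le R_m=c_1(m+1)^{-1/3}$, with $c_1>0$.

Write $e_m=\sum_kb_{k,m}\eta^k$. Cauchy's inequality gives
$$|b_{k,j+1}-b_{k,j}|\le2\delta\rho^jR_{j+1}^{-k}.\tag{3.8}$$
So $b_{k,m}$ tends exponentially fast to a limit $b_k$. Taking $m=\lfloor1/|\eta|\rfloor$, we obtain for every $l$
$$e(\eta)=\sum_{k\le l}b_k\eta^k+O\big(|\eta|^{2(l+1)/3}\big).$$

For real $\eta$, the difference $A-\alpha$ vanishes to infinite order at $0$. By (3.3) and the Lipschitz property of $Y$, so does $e$. Hence every $b_k$ is zero.

For $k\le m$, (3.8) now gives
$$|b_{k,m}|R_m^k\le2\delta\sum_{j\ge m}\rho^j\Big(\frac{j+2}{m+1}\Big)^{k/3}\le2\delta\sum_{j\ge m}\rho^j\exp\Big(\frac{j+1-m}3\Big)\le C\rho^m,$$
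because $\rho\exp(1/3)<1$. For $k>m$ we use $|b_{k,m}|R_m^k\le2\delta$. Thus $|e|\le C\rho^m$ on $|\eta|\le R_m/2$, which means that
$$|e|\le C\exp(-c_2|t|)\quad\text{for some }c_2>0.$$

A holomorphic function with this bound on a half-plane vanishes identically [14, §5.8]. So $P_0$ lies on the invariant graph, and Lemma 3.2 keeps its orbit in $B$. □

We next control the strip between two of these half-planes. For $\operatorname{Re}t>M$, let $\eta(t)$ be the branch with $\arg\eta\to\pi/6$ as $t\to+\infty$.

**Lemma 3.4.** *There is $M_1$ such that $P_k(\eta(t))\in B$ whenever $|\operatorname{Im}t|\le M$ and $0\le k\le\operatorname{Re}t-M_1$.*

*Proof.* For integers $j\ge M+3$, let
$$\Delta_j=\{|\operatorname{Re}t-j|\le\tfrac12,\ |\operatorname{Im}t|\le M+1\}.$$
Let $n_j$ be the largest $n\le j-M-3$ such that $P_0,\dots,P_n\in B$ throughout $\Delta_j$. It suffices to bound the numbers $D_j=j-M-3-n_j$, which lie in $[0,j]$.

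Fix $j>M+3$. Put $n=\min\{n_{j-1},n_j,n_{j+1}\}$ and $m=j-M-3-n$. Then
$$0\le m\le1+\max\{D_{j-1},D_j,D_{j+1}\}.$$
On $\Delta=\Delta_{j-1}\cup\Delta_j\cup\Delta_{j+1}$ we have $n+m<|t|-M$. Apply Lemma 3.2 to the chain that follows $P_0,\dots,P_n$ and is then reset to the graph of $Y_m$. With Lemma 3.1(iii), it shows that
$$\varphi(t)=v_n-Y_m(u_n,\eta)$$
is holomorphic in the interior of $\Delta$.

We have $|\varphi|\le2\delta$ on $\Delta$. By Lemma 3.3, $|\varphi|\le\delta\rho^m$ where $|\operatorname{Im}t|>M$. The two-constants theorem gives $|\varphi|\le2\delta\,3^{-\kappa m}$ on $\Delta_j$, where $\kappa\in(0,1)$ depends only on $M$ and is chosen with $3^{-\kappa}\ge\rho$.

Hence $|E(P_n)|\le3\delta\,3^{-\kappa m}$ on $\Delta_j$. By Lemma 3.1(ii), $|E(P_{n+k})|\le\delta/3$ for $0\le k\le\kappa m-2$. For these $k$ we get $|v_{n+k}|<\delta$, and Lemma 3.2 gives $|u_{n+k}|<\delta$.

Therefore $n_j\ge n+\kappa m-3$, and so
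$$D_j\le(1-\kappa)\max\{D_{j-1},D_j,D_{j+1}\}+4.$$
For large $j$, iterating this inequality $\lfloor j/2\rfloor$ times gives
$$D_j\le4/\kappa+2j(1-\kappa)^{\lfloor j/2\rfloor},$$
which is bounded. □

At $\eta=0$ there are three attracting petals. With $w_*=1/(3c_0\delta^3)$, they are
$$\Pi_j=\{u:\ \operatorname{Re}w>w_*,\ |\arg u-2\pi j/3|<\pi/6\},\qquad j=-1,0,1.$$
Let $G_j$ be the graph of $Y(\cdot,0)$ over $\Pi_j$, regarded as a curve in the $(s,y)$-plane.

By (3.4) and Lemma 3.1, the $G_j$ are disjoint holomorphic curves with $T(G_j)\subset G_j$. Orbits on them satisfy $(u_n,v_n)\to(0,0)$. Hence (3.2) and Vitali's theorem give
$$w_n/n\to1\quad\text{locally uniformly on }G_j.\tag{3.9}$$

**Lemma 3.5.** *There is a nonconstant holomorphic map $\Phi:\mathbb C\to\mathbb P^1\times\mathbb P^1$ that maps one nonempty open set into $G_0$ and another into $G_1$.*

*Proof.* **Step 1: construction.** For $k\ge0$ consider the maps $\tau\mapsto P_{n-k}(\eta(n-\tau))$ on the domain
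$$\mathcal D_k=\{|\operatorname{Im}\tau|>M\}\cup\{\operatorname{Re}\tau<k-M_1\}.$$
By Lemmas 3.3 and 3.4, near any compact subset they are holomorphic with values in $B$ once $n$ is large. Montel's theorem and a diagonal argument give limits $\Phi_k$ along a common subsequence.

On $\mathcal D_0$ we have $\Phi_0=T^k\circ\Phi_k$, where $T$ is taken at $\theta_c$. Since $T$ is rational, the $(s,y)$-coordinates of $\Phi_0$ extend meromorphically to each $\mathcal D_k$, and hence to $\mathbb C$. Call the extension $\Phi$.

For $|\operatorname{Im}\tau|>M$, the point $\Phi(\tau)$ lies on the graph of $Y(\cdot,0)$. It remains to locate its $u$-coordinate.

**Step 2: a model loop.** On the boundary of the triangle with vertices $0$ and $2\pm2i$, we have $\operatorname{Re}L<0$ except at $0$. For $z=b(1\pm i)$ this is the inequality $1-2b+2b^2>\exp(-2b)$. On the vertical side it is immediate.

The level set $\operatorname{Re}L=0$ avoids $1$ and is smooth away from $0$. Exactly two of its half-branches at $0$ enter the triangle, in the directions $\pm\pi/6$. They must join to form a Jordan curve, which surrounds $1$ by the maximum principle.

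The function $\operatorname{Im}L$ is strictly monotone along this curve. We can therefore parametrize it by $\Gamma:[0,1]\to\mathbb C$ so that
$$L(\Gamma(\zeta))=2\pi i\zeta,$$
with $\arg\Gamma(\zeta)\to\pi/6$ as $\zeta\to0$ and $\arg\Gamma(\zeta)\to-\pi/6$ as $\zeta\to1$.

**Step 3: the orbit follows the loop.** Fix $\tau$ with $|\operatorname{Im}\tau|>M$, put $t=n-\tau$, and let $n\to\infty$. Then $\arg\eta\to\pi/6$ and $n|\eta|^3\to2\pi/c_0$. Put $z_k=\eta/u_k$. For $k\le n$ and bounded $z_k$, (3.6) reads
$$L(z_k)=2\pi ik/n+o(1).\tag{3.10}$$
Fix $\varepsilon>0$ so small that $|w|\le3\varepsilon n$ implies $|u|\ge K|\eta|$ for large $n$. We also require that the arguments of $\Gamma(\varepsilon)$ and $\Gamma(1-\varepsilon)$ be within $1/100$ of $\pi/6$ and $-\pi/6$.

At $k=\lfloor\varepsilon n\rfloor$, (3.4) gives $|\arg u_k|<1/50$. So $z_k$ lies in the sector $|z|\le1/K$, $|\arg z-\pi/6|\le1/10$, on which the principal branch of $L$ is injective. By (3.10), $z_k\to\Gamma(\varepsilon)$.

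Near the compact arc $\Gamma([\varepsilon,1-\varepsilon])$, the function $L$ is locally injective and $z_{k+1}-z_k=O(|\eta|^3)$. Induction using (3.10) therefore gives $z_k-\Gamma(k/n)\to0$, uniformly for $\varepsilon n\le k\le(1-\varepsilon)n$.

At the end of this range, $\arg u_k$ is close to $\pi/3$, the ratio $w_k/(\varepsilon n)$ is close to $-1$, and $L$ equals its principal branch plus $2\pi i$. By (3.4), $|w_k|\le3\varepsilon n$ during the remaining steps, so this branch persists. Thus (3.6) becomes
$$w_n\big(1+O(|z_n|+|\eta|)\big)=\tau+O(|w_n|^{2/3}).$$
The factor on the left is close to $1$, since $|z_n|\le1/K$. So $w_n$ is bounded and $z_n\to0$. In the limit,
$$w(\tau)=\tau+O(|w(\tau)|^{2/3}),$$
with a constant independent of $\tau$. Hence $w(\tau)/\tau\to1$ as $\tau\to\infty$ with $|\operatorname{Im}\tau|>M$.

During those last steps, $\arg w=-3\arg u$ starts near $-\pi$, and $w$ moves to the right with slope at most $1/19$ in absolute value. The continuous determination of the argument therefore satisfies
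$$-2\pi-\tfrac1{10}\le\arg w(\tau)\le\tfrac1{10}.$$
Let $R$ be large. For $\tau$ near $R\exp(-i\pi/4)$, $\arg w$ is close to $-\pi/4$, so $\arg u$ is close to $\pi/12$ and $u\in\Pi_0$. For $\tau$ near $R\exp(i\pi/4)$, $\arg w$ is close to $-7\pi/4$, so $\arg u$ is close to $7\pi/12$ and $u\in\Pi_1$. □

*Proof of Theorem 1.2(b).* Consider all irreducible germs of analytic curves in $\mathbb P^1\times\mathbb P^1$. With their normalizations as charts, they form a disjoint union of Riemann surfaces. Every nonconstant holomorphic map from a connected Riemann surface into $\mathbb P^1\times\mathbb P^1$ lifts to one of these. Let $\Sigma$ be the component containing $G_0$.

By Lemma 3.5, $\Sigma$ contains $G_1$. Using $\overline{\Phi(\bar\tau)}$, we see that it also contains $G_{-1}$. Since $\Sigma$ receives a nonconstant map from $\mathbb C$, it is a sphere, a torus, $\mathbb C$ or $\mathbb C\setminus\{0\}$. Since $T(G_0)\subset G_0$, the rational map $T$ at $\theta_c$ induces a nonconstant holomorphic map $g:\Sigma\to\Sigma$.

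*The map $g$ is at most two-to-one.* Otherwise it would have three inverse branches with disjoint images over some disc. Shrink the disc so that $s$, $y$ and $(1-s)Q(s)$ are finite and nonzero on it and on the three images. By (2.1), a preimage $(s,y)$ of $(s',y')$ satisfies
$$\Big(\frac{s'-s}{1-s}\Big)^2=y'Q(s')^2,\qquad y=\frac{s'-s}{(1-s)Q(s)}.$$
Since $s'\ne1$, this system has at most two solutions. By the identity theorem, two of the branches have identical coordinates throughout the disc. They then define the same germs, which is a contradiction.

By Picard's theorem, $g$ extends to the compactification $\widehat\Sigma$, which is a sphere or a torus, and has degree at most two. By the Riemann–Hurwitz formula, *$g$ has at most two critical points.*

The three sets $\mathcal B_j=\bigcup_ng^{-n}(G_j)\subset\widehat\Sigma$ are open, disjoint and completely invariant. Each omits an open set, so its components are hyperbolic.

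Suppose that $\mathcal B_j$ contains no critical point. Then $g:\mathcal B_j\to\mathcal B_j$ is a covering, so $\|Dg^n\|=1$ in the Poincaré metric. On the other hand, $w$ maps $G_j$ onto the half-plane $\operatorname{Re}w>w_*$. At any chosen point of $G_j$, the Schwarz–Pick lemma gives
$$\|Dg^n\|\le C\,\frac{|dw_n/dw|}{\operatorname{Re}w_n-w_*}.$$
The right side tends to $0$ by (3.9) and Cauchy's inequality.

Thus each of the three sets $\mathcal B_j$ contains a critical point. This contradiction shows that the Taylor series diverges. □

**Corollary 3.6.** *The function $\alpha$ is not algebraic on any interval. Hence no finite system of polynomial conditions in $a$, $\theta$ and auxiliary real variables characterizes admissibility on an interval of values of $\theta$.*

*Proof.* By analyticity, an algebraic relation would persist up to $\theta_c$ from one side. Then $\alpha$ would have a convergent Puiseux expansion on that side. By smoothness, this expansion would be its Taylor series, contrary to Theorem 1.2(b). The second claim follows from the Tarski–Seidenberg theorem. □

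## 4. Numerical example

Although $\alpha$ is not algebraic, Lemma 2.2 locates it quickly.

**Example 4.1.** Let $\gamma_0/\gamma=1/2$, so that $\sigma=2-\sqrt2$ and $\lambda_*^2=0.7285\ldots$. Table 1 lists two orbits.

**Table 1.** The tests of Lemma 2.2, rounded to three decimals.

| $n$ | $s_n$ ($a=0.299$) | $y_n$ | $\lambda(s_n)^2$ | $s_n$ ($a=0.300$) | $y_n$ |
|---|---|---|---|---|---|
| 1 | 0.299 | 0.400 | 0.350 | 0.300 | 0.407 |
| 2 | 0.384 | 0.468 | 0.431 | 0.386 | 0.491 |
| 3 | 0.435 | 0.505 | 0.491 | 0.439 | 0.580 |
| 4 | 0.469 | 0.503 | 0.536 | 0.476 | 0.732 |

The first orbit has $y_4<\lambda(s_4)^2$, and the second has $y_4>\lambda_*^2$. Therefore
$$0.299\le\alpha(1/2)<0.300.$$

By comparison, Theorem 1.1 requires $a\le0.1715\ldots$. Conditions (2.17) and (2.18) of [4] require numbers $b<\sigma$ and $q<1$ with
$$q=\frac a{p(b)(1-b)^3},\qquad b=a+\frac{d_1}{1-q}.$$
These conditions already fail at $a=0.2$. There they imply successively $b>0.229$, $q>0.6$, $b>0.272$, $q>0.78$, $b>0.33$ and $q>1$.

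**Conclusions.** The collision of the two singularities of the center-γ majorant produces a transition of infinite order in its convergence threshold. The threshold is smooth everywhere and fails to be analytic only at $\gamma_0/\gamma=1-1/\sqrt2$. With the center condition imposed along the iteration, this threshold and all three critical rates are attained by Newton's method on $\ell^1$.
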